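\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Et}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Algorithm-Dependent Transport Bounds\\ for Projection Pursuit of Growing Rank}
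\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-dimensional projection learned from $n$ standard Gaussian points in $\RR^d$ can make these points look non-Gaussian. We determine by how much, for every rank $k=o(d)$ and every $n\ge k$. Among algorithms whose output has mutual information at most $\iota$ with the data, the largest Wasserstein-1 distance between the law of the projected sample and the law of a Gaussian sample is $(1+o(1))\sqrt{kd(1-e^{-2\iota/(kd)})}$, uniformly in $n$ and in $\iota\in(0,\infty]$. The condition on the rank is optimal: for unrestricted algorithms, the formula fails whenever $k$ is proportional to $d$. We deduce that the Wasserstein radius of projection pursuit, which Montanari and Zhou found for $k=1$ and up to a constant factor for fixed $k$, is $(1+o(1))\sqrt{k/\alpha}$ for all $k=o(d)$ when $n/d\to\alpha$. The main tool is a non-asymptotic matrix comparison inequality whose error term involves neither $n$ nor $d$.
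\end{abstract}

\section{INTRODUCTION}

Many learning methods start by selecting a linear representation of the data. Projection pursuit \citep{friedman1974}, independent component analysis and the first layer of a neural network are examples. Since the representation is fitted to the sample, it can display structure that the population does not have. The standard null model for this effect is a matrix $X\in\RR^{n\times d}$ of independent standard Gaussian entries \citep{diaconis1984,bickel2018}. For a fixed orthonormal frame $u\in\RR^{d\times k}$, the projected sample $Xu$ is again standard Gaussian. How far from Gaussian can it be when the frame $U$ depends on $X$?

\citet{montanari2022} posed this question in Wasserstein distance, with $n/d\to\alpha$. For $k=1$ they proved that the attainable distributions of a projected point have radius exactly $1/\sqrt\alpha$ around the Gaussian law. For fixed $k>1$ they placed the radius between $\sqrt{k/\alpha}$ and $C\sqrt{k/\alpha}$, with an unspecified constant $C$. The natural tool for $k=1$ is the comparison inequality of \citet{gordon1985,gordon1988}, and its proof does not extend to frames, because the overlap $u^\top u'$ of two frames need not be a symmetric matrix. Matrix versions of Gordon's inequality have appeared recently (Section~\ref{sec:related}). In modern representation learning, however, the rank grows with the input dimension. To our knowledge, it has remained open how large $k$ can be before the one-dimensional answer stops being correct.

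We settle this problem by starting from an idea that \citet{chen2023} used in multi-source domain adaptation. To control a Wasserstein distance on a learned representation, they pass to the Kantorovich--Rubinstein dual and apply the Donsker--Varadhan formula to the critic. The resulting bound charges only for the mutual information between the representation and the data, and not for the class of critics. We apply this argument to critics of the whole projected sample. Its last step, a sub-Gaussian moment bound, gives $\sqrt{2I(U;X)}$, which is infinite for an algorithm such as PCA. We replace that step by a comparison with linear critics, and the same argument then gives the exact answer. The paper makes three contributions.

\paragraph{Sharp Algorithm-Dependent Bound} For $k=o(d)$, we find the largest distance from Gaussianity that can be produced with $\iota$ nats of information. It grows like $\sqrt{2\iota}$ at first and saturates at $\sqrt{kd}$ (Theorem~\ref{thm:law}).

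\paragraph{Exact Range of the Rank} For unrestricted algorithms, the largest distance is $(1+o(1))\sqrt{kd}$ if and only if $k=o(d)$ (Theorem~\ref{thm:fail}). The formula of Montanari and Zhou extends to this entire range with constant one (Theorem~\ref{thm:radius}).

\paragraph{Comparison Uniform in the Rank} We prove a Gordon-type inequality for arbitrary priors on frames and arbitrary Lipschitz critics, with an explicit error and no convexity assumption (Theorem~\ref{thm:comp}). It rests on a dimension-free estimate showing that a weak Gaussian field makes overlaps nearly symmetric (Lemma~\ref{lem:sym}).

\section{RELATED WORK}\label{sec:related}

\paragraph{Projection Pursuit under the Gaussian Null} The closest work on our problem is \citet{montanari2022}, described above. \citet{montanari2024} conjecture a Parisi formula for the attainable distributions and study those reached by message passing. \citet{huang2026} study the algorithmic threshold, and \citet{openai2026} gives the free energy of the spherical perceptron, which corresponds to $k=1$. These works keep the rank fixed. We study a coarser quantity than the full attainable set, but we let the rank grow and we track the information used by the algorithm.

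\paragraph{Information-Theoretic Bounds} Bounding the bias of a data-dependent choice by mutual information is due to \citet{russo2020} and \citet{xu2017}. \citet{chen2023} apply it to Wasserstein distances between learned representations. We take their method, and we do not rely on their theorems. The profile $\sqrt{1-e^{-2\iota/N}}$ in dimension $N$ comes from the Gaussian distortion-rate function, and it also appears in information-constrained optimal transport \citep{bai2023,liu2023}, where it controls an inner product. Here we show that it controls every Lipschitz function of $XU$.

\paragraph{Gaussian Comparison for Matrices} Gordon's inequality underlies the convex Gaussian min-max theorem \citep{thrampoulidis2015}, which has been extended to blocks of rows with different covariances \citep{akhtiamov2024} and to matrix variables (arXiv:2612.44434). The work closest to our comparison bound is the preprint arXiv:2612.20278, which proves a matrix Gordon inequality without convexity by perturbing nested Gibbs measures. A comparison of this kind is what the radius problem requires when $k$ is fixed, so we claim no priority for a fixed-rank comparison. We are not aware of an earlier one that reaches all $k=o(d)$, or of an earlier determination of the range of validity.

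\paragraph{Borrowed Techniques} Our interpolation is in the tradition of \citet{guerra2003}, with a path chosen adaptively as in \citet{barbier2019}. Deriving concentration from the second-order condition at a contact point is an idea of \citet{mourrat2023}. Asymptotic symmetry of overlap matrices of fixed size is a consequence of the synchronization theorem of \citet{panchenko2018}. We need a quantitative statement for growing size, and we prove it by two integrations by parts. The first step of Lemma~\ref{lem:incr} is a reflection argument of \citet{schechtman1989}.

\section{PROBLEM SETUP}

\paragraph{Basic Notations} For matrices we write $\ip{A}{B}=\tr(A^\top B)$, $\|A\|$ for the Frobenius norm and $\|A\|_\op$ for the operator norm. Lipschitz constants and Wasserstein distances $\W_p$ (Definition~\ref{def:w}) refer to $\|\cdot\|$. The law of $Z$ is $P_Z$, and $\gamma_k=N(0,I_k)$. The letter $C$ denotes an absolute constant that may change from line to line.

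Let $1\le k\le d$ and $n\ge1$. The matrices $X\in\RR^{n\times d}$, $G\in\RR^{n\times k}$ and $\Gamma\in\RR^{d\times k}$ have independent standard Gaussian entries, and they are independent of each other unless a coupling is specified. The set of \emph{frames} is
\[
\Ucal\eqdef\{u\in\RR^{d\times k}:u^\top u=I_k\}.
\]
An \emph{algorithm} is any Markov kernel $P_{U|X}$ with values in $\Ucal$. It may be randomized, and there is no limit on its running time. A \emph{critic} is a Lipschitz function on $\RR^{n\times k}$. It need not be convex or a sum over the data points.

For an information budget $\iota\in(0,\infty]$, define the \textbf{sample radius} and the \textbf{information profile} by
\[
\Rad_p(\iota)\eqdef\sup\big\{\W_p(P_{XU},P_G):I(U;X)\le\iota\big\},\qquad
\varphi(\iota)\eqdef\sqrt{kd\big(1-e^{-2\iota/(kd)}\big)}.
\]
Thus $\Rad_p(\iota)$ is the total displacement needed, in the worst case, to turn the projected sample into a Gaussian one. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(\infty)=\sqrt{kd}$.

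\section{INFORMATION-LIMITED PROJECTIONS}

Let $f$ be a $1$-Lipschitz critic, let $\beta>0$ and let $\pi=P_U$. The Donsker--Varadhan formula, applied conditionally on $X$, gives
\begin{equation}\label{eq:dv}
\beta\,\EE f(XU)\le I(U;X)+\EE\log\int e^{\beta f(Xu)}\,d\pi(u).
\end{equation}
By Jensen's inequality and Gaussian concentration, the last term is at most $\beta\,\EE f(G)+\beta^2/2$. Optimizing $\beta$ and taking the supremum over $f$ yields
\begin{equation}\label{eq:annealed}
\W_1(P_{XU},P_G)\le\sqrt{2I(U;X)}.
\end{equation}
This is the form that the argument of \citet{chen2023} takes in our setting. We keep \eqref{eq:dv} and improve the estimate of its last term.

\subsection{Comparison Bound}

For a probability measure $\pi$ on $\Ucal$, the corresponding quantity for linear critics is
\[
\psi_\pi(\beta)\eqdef\max_{B\in\RR^{k\times k},\ \|B\|\le\beta}\ \EE\log\int e^{\ip{\Gamma B}{u}}\,d\pi(u).
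\]

\begin{theorem}\label{thm:comp}
For every probability measure $\pi$ on $\Ucal$ and every $\beta$-Lipschitz critic $F$,
\[
\EE\log\int e^{F(Xu)}\,d\pi(u)\le\EE F(G)+\psi_\pi(\beta)+12\sqrt{k}\,\beta^{3/2}.
\]
\end{theorem}

When $n\ge k$, a linear critic attains the first two terms on the right. So no critic can exploit the choice of the frame much better than a linear one. The error is small compared with $\beta^2$ as soon as $\beta\gg k$. Since the relevant scale is $\beta\approx\sqrt{kd}$, this leads to the condition $k\ll d$. The proof is in Appendix~\ref{app:comp}.

\subsection{Transport Bound}

\begin{theorem}\label{thm:info}
Every algorithm with $I(U;X)\le\iota<\infty$ satisfies
\[
\W_1(P_{XU},P_G)\le\sqrt{kd\big(1-e^{-2\iota/(kd)}\big)}+10\,(k\iota)^{1/3}.
\]
\end{theorem}

\paragraph{Diminishing Returns of Information} Suppose that the algorithm extracts a constant number of nats per parameter, so that $\iota$ is of order $kd$. Then the second term is smaller than the first by a factor of order $(k/d)^{1/6}$. The first term improves on \eqref{eq:annealed} by a constant factor, and it never exceeds $\sqrt{kd}$. The proof is in Appendix~\ref{app:info}.

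\section{UNRESTRICTED PROJECTIONS}

A deterministic algorithm can have infinite mutual information. Rounding its output makes the information finite, but it moves $XU$ by an amount that grows with $n$. We control the rounding through the increments of the critic instead (Lemma~\ref{lem:incr}), which gives bounds that do not involve $n$.

\subsection{Comparison Bound}

For a nonempty closed set $\Vcal\subseteq\Ucal$, define its \emph{width}
\[
w(\Vcal)\eqdef\max_{B\in\RR^{k\times k},\ \|B\|\le1}\EE\max_{u\in\Vcal}\ip{\Gamma B}{u}.
\]
The Cauchy--Schwarz inequality gives $w(\Vcal)\le\sqrt{kd}$.

\begin{theorem}\label{thm:unif}
For every such $\Vcal$ and every $1$-Lipschitz critic $f$,
\[
\EE\max_{u\in\Vcal}f(Xu)\le\EE f(G)+w(\Vcal)+C\sqrt{kd}\,(k/d)^{1/7}.
\]
\end{theorem}

If $f$ is minus the distance to a set, this is a version for frames of Gordon's escape theorem, with constant one in front of the width. The proof is in Appendix~\ref{app:unif}.

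\subsection{Transport Bound}

\begin{theorem}\label{thm:w2}
Let $n\ge k$. With suprema taken over all algorithms with values in $\Vcal$,
\[
w(\Vcal)\le\sup\W_1(P_{XU},P_G)\le\sup\W_2(P_{XU},P_G)\le w(\Vcal)+C\sqrt{kd}\,(k/d)^{1/7}.
\]
\end{theorem}

\paragraph{Discussion} When $k=o(d)$, the theorem identifies to leading order the radius of every class of frames whose width is of order $\sqrt{kd}$. The class need not be rotation invariant. The proof is in Appendix~\ref{app:w2}.

\section{UNIFIED LAW AND ITS RANGE OF VALIDITY}

\subsection{Information-Transport Law}

The bounds of the last two sections combine into one statement that covers every budget.

\begin{theorem}\label{thm:law}
For all $1\le k\le\min(n,d)$ and all $\iota\in(0,\infty]$,
\[
\sqrt{1-\frac kd}\ \le\ \frac{\Rad_1(\iota)}{\sqrt{kd\big(1-e^{-2\iota/(kd)}\big)}}\ \le\ 1+C\Big(\frac kd\Big)^{1/7}.
\]
For $\iota=\infty$, the same bounds hold with $\Rad_2$ in place of $\Rad_1$.
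\end{theorem}

The lower bound comes from a simple algorithm, which adds Gaussian noise to $k$ data points and orthonormalizes them. The proof is in Appendix~\ref{app:law}.

\subsection{Failure at Proportional Rank}

\begin{theorem}\label{thm:fail}
Let $d\to\infty$ with $1\le k\le\min(n,d)$. If $k/d\to\kappa\in(0,1]$, then
\[
\liminf\frac{\Rad_1(\infty)}{\sqrt{kd}}\ge\sqrt{1+\frac{\kappa}{18}}.
\]
Consequently, for $p\in\{1,2\}$, we have $\Rad_p(\infty)/\sqrt{kd}\to1$ if and only if $k/d\to0$.
\end{theorem}

\paragraph{Role of Rotations} A frame can be rotated inside its own span, which gives $k(k-1)/2$ degrees of freedom. The algorithm in the proof uses them to make a $k\times k$ block of $XU$ symmetric. This adds order $k^2$ to the squared distance, which is comparable to $kd$ at proportional rank. In particular, Theorem~\ref{thm:unif} is false without an error term. The proof is in Appendix~\ref{app:fail}.

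\subsection{Wasserstein Radius of Projection Pursuit}

Let $x_1,\dots,x_n$ be the rows of $X$. Write $\hat P_U=\frac1n\sum_j\delta_{U^\top x_j}$, and let $\bar P_U=\EE\hat P_U$ be the law of a randomly chosen projected point. For fixed $k$, \citet{montanari2022} define $\mathcal F_{k,\alpha}$ as the set of laws $P$ such that $\hat P_U$ converges weakly to $P$ in probability, for some sequence of algorithms with $n/d\to\alpha$. When $k$ grows there is no limit law on a fixed space, and we use $\bar P_U$.

\begin{theorem}\label{thm:radius}
Let $d\to\infty$, $n/d\to\alpha\in(0,\infty)$ and $k=o(d)$. With the supremum taken over all algorithms,
\[
\sup\W_2(\bar P_U,\gamma_k)=(1+o(1))\sqrt{k/\alpha}.
\]
For every fixed $k$, we have $\sup\{\W_2(P,\gamma_k):P\in\mathcal F_{k,\alpha}\}=\sqrt{k/\alpha}$.
\end{theorem}

PCA attains this value. So, to leading order and at every sublinear rank, no method of projection pursuit moves the law of a projected point further from the Gaussian than PCA does. The proof is in Appendix~\ref{app:radius}.

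\section{DISCUSSION AND CONCLUSION}

\paragraph{Limitation} The data are Gaussian and the representation is linear. We do not expect the exponent $1/7$ to be optimal, since our example only forces a relative correction of order $k/d$. We do not determine the sample radius at proportional rank. Theorem~\ref{thm:fail} concerns the law of the whole projected sample, and it makes no claim about $\bar P_U$. For finite budgets, the sharp law is proved for $\W_1$ only.

\paragraph{Future Application in Generalization} A supremum of weighted sums $\sum_j\omega_jh_j(z_j)$ over a family of $L$-Lipschitz functions $h_j$, when finite, is a critic with Lipschitz constant $L\|\omega\|$. Theorem~\ref{thm:unif} thus separates the complexity of a prediction head from that of the linear layer below it. The layer costs at most $(1+o(1))L\|\omega\|\sqrt{kd}$, with no logarithmic factor. This may help to obtain sharp constants for weighted multi-source objectives such as those of \citet{chen2023}.

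\medskip
In summary, a mutual information bound on the dual critic, combined with a comparison to linear critics, determines how far a learned projection can move Gaussian data. The one-dimensional answer for the projected sample remains correct exactly when the rank is sublinear in the dimension.

\appendix

\section{DEFINITIONS}

\begin{definition}[Wasserstein Distance]\label{def:w}
For laws $\mu,\nu$ on a Euclidean space, $\W_p(\mu,\nu)$ is the infimum of $(\EE\|Z-Z'\|^p)^{1/p}$ over all couplings with $Z\sim\mu$ and $Z'\sim\nu$.
\end{definition}

\begin{definition}[Mutual Information]
We set $I(U;X)=\EE\,\KL(P_{U|X}\|P_U)$, measured in nats. For any law $\pi$, one has $I(U;X)\le\EE\,\KL(P_{U|X}\|\pi)$.
\end{definition}

\begin{definition}[Sub-Gaussian]
A centered variable $\xi$ is $\sigma$-sub-Gaussian if $\EE e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{definition}

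\section{TECHNICAL LEMMAS}

The first lemma lists the standard results that we use \citep{boucheron2013,villani2009,cover2006,mp1967}.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] \textbf{(Donsker--Varadhan)} For bounded measurable $h$,
$\log\int e^h d\pi=\max_Q\{\int h\,dQ-\KL(Q\|\pi)\}$, with the maximum attained at $dQ\propto e^hd\pi$.
\item[(b)] \textbf{(Kantorovich duality)} For laws with finite second moments, $\W_1(\mu,\nu)$ is the supremum of $\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz $f$. Also, $\W_2^2(\mu,\nu)$ is the supremum of $\int h\,d\mu-\int h'\,d\nu$ over bounded continuous $h,h'$ with $h(z)-h'(z')\le\|z-z'\|^2$.
\item[(c)] \textbf{(Concentration)} An $L$-Lipschitz function of a standard Gaussian vector, minus its mean, is $L$-sub-Gaussian. A $\sigma$-sub-Gaussian variable exceeds $t\ge0$ with probability at most $e^{-t^2/(2\sigma^2)}$. The expected maximum of $N$ such variables is at most $\sigma\sqrt{2\log N}$. A sum of $\sigma_i$-sub-Gaussian variables, independent or not, is $(\sum_i\sigma_i)$-sub-Gaussian.
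\item[(d)] \textbf{(Nets)} For $0<\delta\le1$, every subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^N$.
\item[(e)] \textbf{(Distortion-rate)} If $g$ is standard Gaussian in $\RR^N$, then $\EE\|g-\EE[g|V]\|^2\ge Ne^{-2I(V;g)/N}$ for every random variable $V$.
\item[(f)] \textbf{(Marchenko--Pastur)} Let $H\in\RR^{N\times N'}$ be standard Gaussian, with $N\to\infty$ and $N'/N\to\kappa\in(0,1]$. The empirical spectral distribution of $H^\top H/N$ converges weakly in probability to the law $\mu_\kappa$ with density $\sqrt{(4\kappa-(x-1-\kappa)^2)_+}/(2\pi\kappa x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Symmetry of Overlaps]\label{lem:sym}
Let $\mu$ be a nonzero finite positive measure on the unit ball of $\RR^N$. Let $J$ be antisymmetric with $\|J\|_\op\le1$, and let $\sigma>0$ and $0<\epsilon\le1$. For $g$ standard Gaussian in $\RR^N$, put $\Zcal(g)=\int e^{\sigma g\cdot y}d\mu(y)$ and $d\mu_g=\Zcal(g)^{-1}e^{\sigma g\cdot y}d\mu$. Then
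\[
\EE\Big[\Zcal(g)^\epsilon\iint(y\cdot Jy')^2\,d\mu_g(y)\,d\mu_g(y')\Big]\le\frac{2}{\epsilon\sigma^2}\,\EE\,\Zcal(g)^\epsilon.
\]
\end{lemma}

\begin{proof}
Let $m(g)$ and $K(g)$ be the mean and the covariance matrix of $\mu_g$. Put $\chi=\Zcal^\epsilon$ and $v=Jm$. Then $\nabla\chi=\epsilon\sigma\chi m$, and the Jacobian matrix of $v$ is $\partial v=\sigma JK$. Since $J$ is antisymmetric,
\[
\dv v=0,\qquad v\cdot\nabla\chi=0.
\]
The field $v$ and all its derivatives are bounded, and $\chi$ grows at most exponentially. Two Gaussian integrations by parts therefore give
\[
0\le\EE[\chi\,(g\cdot v)^2]
=\EE\big[\chi\,\big(\|v\|^2+g\cdot(\partial v)v\big)\big]
=\EE\big[\chi\|v\|^2+\chi\dv((\partial v)v)+\nabla\chi\cdot(\partial v)v\big].
\]
Set $a=\tr(JKJ^\top K)\ge0$ and $b=v\cdot Kv\ge0$. Using $\dv v=0$ again, we find
\[
\dv((\partial v)v)=\tr((\partial v)^2)=-\sigma^2a,\qquad
\nabla\chi\cdot(\partial v)v=\epsilon\sigma^2\chi\,m\cdot JKv=-\epsilon\sigma^2\chi b.
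\]
Since $\|v\|\le1$, it follows that $\sigma^2\EE[\chi(a+\epsilon b)]\le\EE\chi$. The double integral in the statement equals
\[
\tr\big(J(K+mm^\top)J^\top(K+mm^\top)\big)=a+2b\le\frac2\epsilon(a+\epsilon b),
\]
which proves the lemma.
\end{proof}

\begin{lemma}[Increments of a Critic]\label{lem:incr}
Let $f$ be a $1$-Lipschitz critic and $0<\delta\le1$. If $u,u'\in\Ucal$ and $\|u-u'\|_\op\le\delta$, then $f(Xu)-f(Xu')$ is $6\sqrt\delta$-sub-Gaussian.
\end{lemma}

\begin{proof}
First take any two frames $y,y'$ such that $y^\top y'$ is symmetric. Put $a=(y+y')/2$ and $b=(y-y')/2$. Then $a^\top b=0$, so $Xa$ and $Xb$ are independent. For fixed $z$, the map $X\mapsto f(z+Xb)-f(z-Xb)$ is odd and $2\|b\|_\op$-Lipschitz. Conditioning on $Xa$ shows that $f(Xy)-f(Xy')$ is $\|y-y'\|_\op$-sub-Gaussian.

We now join $u$ to $u'$ by three steps of this kind, after appending $2k$ independent Gaussian columns to $X$. Let
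\[
A=\tfrac12(u^\top u'-u'^\top u)=\tfrac12\big(u^\top(u'-u)-(u'-u)^\top u\big).
\]
Then $\|A\|_\op\le\delta$, so $Q=-(1-\delta)A/\delta$ is a contraction. Define four frames in $\RR^{d+2k}$ by
\[
y_0=\begin{pmatrix}u\\0\\0\end{pmatrix},\quad
y_1=\begin{pmatrix}\sqrt{1-\delta}\,u\\ \sqrt\delta\,I_k\\0\end{pmatrix},\quad
y_2=\begin{pmatrix}\sqrt{1-\delta}\,u'\\ \sqrt\delta\,Q\\ \sqrt\delta\,(I_k-Q^\top Q)^{1/2}\end{pmatrix},\quad
y_3=\begin{pmatrix}u'\\0\\0\end{pmatrix}.
\]
The matrices $y_0^\top y_1=y_2^\top y_3=\sqrt{1-\delta}\,I_k$ and $y_1^\top y_2=(1-\delta)(u^\top u'-A)$ are symmetric. The three steps have operator norms at most $\sqrt{2\delta}$, $\sqrt{5\delta}$ and $\sqrt{2\delta}$, whose sum is below $6\sqrt\delta$. Lemma~\ref{lem:std}(c) completes the proof.
\end{proof}

\begin{lemma}[Regularized Critic]\label{lem:reg}
Let $F$ be a $\beta$-Lipschitz critic and $\epsilon>0$. For a positive definite $k\times k$ matrix $D$, set
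\[
F_D(z)=\max_{v\in\RR^{n\times k}}\Big\{F(z+v)-\frac1{2\epsilon}\ip{I_k+D}{v^\top v}\Big\}.
\]
Then $F_D$ is $\beta$-Lipschitz, it is continuous in $(z,D)$, and $F\le F_D\le F+\epsilon\beta^2/2$. If $F_D$ is differentiable at $z$ with gradient $\Lambda$, then for all symmetric $H$ with $D+H\succ0$,
\[
F_{D+H}(z)\ge F_D(z)-\ip{H}{Y},\qquad Y=\frac\epsilon2(I_k+D)^{-1}\Lambda^\top\Lambda(I_k+D)^{-1}.
\]
\end{lemma}

\begin{proof}
The objective is at most $F(z)+\beta\|v\|-\|v\|^2/(2\epsilon)$, and it equals $F(z)$ at $v=0$. This gives the two-sided bound and shows that the maximum is attained in the ball $\|v\|\le2\epsilon\beta$. Continuity and the Lipschitz property follow.

Let $v$ be a maximizer at $z$. The smooth function
\[
z'\mapsto F(z+v)-\frac1{2\epsilon}\ip{I_k+D}{(z+v-z')^\top(z+v-z')}
\]
touches $F_D$ from below at $z$. Hence $\Lambda=\epsilon^{-1}v(I_k+D)$, and so $Y=v^\top v/(2\epsilon)$. Using this $v$ in the definition of $F_{D+H}(z)$ proves the last claim.
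\end{proof}

\section{MISSING PROOFS IN SECTION 4}

\subsection{Proof of Theorem~\ref{thm:comp}}\label{app:comp}

\begin{proof}
By Jensen's inequality and Lemma~\ref{lem:std}(c), the left side is at most $\EE F(G)+\beta^2/2$. Since $\psi_\pi\ge0$, this proves the theorem when $\beta\le9k$. Assume from now on that $\beta>9k$.

We may also assume that $\pi$ has finite support. Indeed, moving each frame by at most $\delta$ in Frobenius norm changes the left side by at most $\delta\beta\,\EE\|X\|_\op$, and it changes $\psi_\pi(\beta)$ by at most $\delta\beta\,\EE\|\Gamma\|_\op$. Set
\[
\epsilon=3\sqrt{k/\beta}\in(0,1),\qquad \tau=\frac{\epsilon\beta^2}{2k},\qquad s^2=\frac{\epsilon\beta^2}{k},
\]
and note that $\epsilon\tau=9\beta/2\ge k$.

\paragraph{Step 1 Defining the Interpolation}
For $t\in[0,1]$ and positive definite $k\times k$ matrices $R,D$, let
\begin{gather*}
Z_t(u)=\sqrt t\,Xu+\sqrt{1-t}\,G,\qquad
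\mathcal H(u)=F_D(Z_t(u))+\ip{\Gamma R^{1/2}}{u},\\
\Zcal=\sum_u\pi(u)e^{\mathcal H(u)},\qquad
\Phi(t,R,D)=\frac1\epsilon\log\EE\Zcal^\epsilon,
\end{gather*}
with $F_D$ as in Lemma~\ref{lem:reg}. Introduce the barrier $b(D)=\tau(\tr D-\log\det D-k)$, which is nonnegative and vanishes at $I_k$. Define
\[
\Psi(t)=\max\big\{\Phi(t,s^2I_k+T,D)-b(D):\ D\succ0,\ T\succeq0,\ \tr T\le(1-t)\beta^2\big\}.
\]
By Lemma~\ref{lem:reg}, changing $D$ changes $\Phi$ by at most $\epsilon\beta^2/2=\tau k$. So $D$ may be restricted to $\{b\le\tau k\}$, a compact subset of the open positive definite cone. Since $\Phi$ is continuous, the maximum is attained and $\Psi$ is continuous on $[0,1]$.

Steps 2 to 5 show that for every $t\in(0,1)$,
\begin{equation}\label{eq:dini}
\limsup_{h\downarrow0}\frac{\Psi(t)-\Psi(t-h)}{h}\le\frac{17k\beta}{\epsilon}.
\end{equation}
Fix such a $t$ and a maximizer $(T,D)$, and put $R=s^2I_k+T$. Let $p(u)=\pi(u)e^{\mathcal H(u)}/\Zcal$. For a quantity $q$ that depends on two frames and on the Gaussian matrices, write
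\[
\Et\,q=\frac{1}{\EE\Zcal^\epsilon}\,\EE\Big[\Zcal^\epsilon\sum_{u,u'}p(u)p(u')\,q(u,u')\Big].
\]
This is the expectation under a probability measure for which $u$ and $u'$ are exchangeable.

Each $Z_t(u)$ is standard Gaussian. By Rademacher's theorem, $F_D$ is almost surely differentiable at all these finitely many points. Put
\[
\Lambda=\nabla F_D(Z_t(u)),\qquad S=\Lambda^\top\Lambda,\qquad \bar S=\Et S,
\]
and define $\Lambda',S'$ in the same way from $u'$. We have $\tr S\le\beta^2$. Finally, write $I_k-u^\top u'=P-A$, where
\[
P=\tfrac12(u-u')^\top(u-u'),\qquad A=\tfrac12(u^\top u'-u'^\top u).
\]
Then $0\preceq P\preceq2I_k$, and hence $\|P\|\le2\sqrt k$.

\paragraph{Step 2 Computing the Derivatives}
Along any line through $(t,R)$, the variable $\Zcal^\epsilon$ is almost surely differentiable at $(t,R)$. Its difference quotients are locally dominated by $\exp(c(1+\|X\|+\|G\|+\|\Gamma\|))$ for a finite $c$. We may thus differentiate under the expectation, and the directional derivative is linear in the direction.

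For the derivative in $t$, fix $u$ and let $\tilde Z=\sqrt{1-t}\,Xu-\sqrt t\,G$. This matrix is standard Gaussian, and $\partial_tZ_t(u)=\tilde Z/(2\sqrt{t(1-t)})$. Computing covariances gives, for every $u'$,
\[
Z_t(u')=\sqrt{t(1-t)}\,\tilde Z\,(u^\top u'-I_k)+Z^\perp(u'),
\]
where the family $(Z^\perp(u'))_{u'}$, together with $\Gamma$, is independent of $\tilde Z$. For $u'=u$ the first term vanishes. So, given this family and $\Gamma$, neither $\mathcal H(u)$ nor $\Lambda$ depends on $\tilde Z$. Gaussian integration by parts in $\tilde Z$ then acts only on the locally Lipschitz function $\Zcal^{\epsilon-1}$, and it gives
\[
\EE\big[e^{\mathcal H(u)}\Zcal^{\epsilon-1}\ip{\Lambda}{\partial_tZ_t(u)}\big]
=\frac{\epsilon-1}{2}\,\EE\Big[e^{\mathcal H(u)}\Zcal^{\epsilon-1}\sum_{u'}p(u')\ip{\Lambda'}{\Lambda(u^\top u'-I_k)}\Big].
\]
We multiply by $\pi(u)/\EE\Zcal^\epsilon$ and sum over $u$ to obtain
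\begin{equation}\label{eq:dt}
\partial_t\Phi=\frac{1-\epsilon}{2}\,\Et\ip{\Lambda^\top\Lambda'}{P-A}.
\end{equation}

The field $\ip{\Gamma R^{1/2}}{u}$ has covariance $\ip{R}{u^\top u'}$. Integration by parts in $\Gamma$ shows that the derivative of $\Phi$ in $R$, in the direction $\bar S$, is
\begin{equation}\label{eq:dR}
\partial_R\Phi[\bar S]=\frac12\Et\big[\tr\bar S-(1-\epsilon)\ip{\bar S}{u^\top u'}\big]
=\frac\epsilon2\tr\bar S+\frac{1-\epsilon}{2}\,\Et\ip{\bar S}{P}.
\end{equation}
Since $P\succeq0$, we have $\ip{\Lambda^\top\Lambda'}{P}=\ip{\Lambda P^{1/2}}{\Lambda'P^{1/2}}\le\frac12\ip{S+S'}{P}$. Combining this with \eqref{eq:dt}, \eqref{eq:dR} and exchangeability yields
\begin{equation}\label{eq:two}
\partial_t\Phi-\partial_R\Phi[\bar S]\le\sqrt k\;\Et\|S-\bar S\|+\frac12\,\Et\big|\ip{\Lambda^\top\Lambda'}{A}\big|.
\end{equation}

\paragraph{Step 3 Bounding the Fluctuations of $S$}
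Let $Y=\frac\epsilon2(I_k+D)^{-1}S(I_k+D)^{-1}$. Then $Y\succeq0$ and $\tr Y\le\tau k$. Fix a symmetric $H$. For real $\theta$ near zero, we use the maximality of $D$, then Lemma~\ref{lem:reg}, and then the concavity of $x\mapsto x^\epsilon$:
\begin{align*}
b(D+\theta H)-b(D)&\ge\Phi(t,R,D+\theta H)-\Phi(t,R,D)\\
&\ge\frac1\epsilon\log\frac{\EE\big[\Zcal^\epsilon\big(\sum_up(u)e^{-\theta\ip{H}{Y}}\big)^\epsilon\big]}{\EE\Zcal^\epsilon}
\ \ge\ \frac1\epsilon\log\Et\,e^{-\epsilon\theta\ip{H}{Y}}.
\end{align*}
The first and last expressions are smooth in $\theta$ and vanish at $\theta=0$. So their first derivatives at zero agree, and their second derivatives are ordered. With the variance taken under $\Et$, this reads
\begin{equation}\label{eq:contact}
\Et Y=\tau(D^{-1}-I_k),\qquad \Var\ip{H}{Y}\le\frac\tau\epsilon\tr(D^{-1}HD^{-1}H).
\end{equation}
The first identity implies
\begin{equation}\label{eq:D}
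D\preceq I_k,\qquad\tr D^{-1}\le2k.
\end{equation}

Let $e_1,\dots,e_k$ be an orthonormal eigenbasis of the deterministic matrix $D$, with eigenvalues $\lambda_1,\dots,\lambda_k\in(0,1]$. In Steps 3 and 4, matrix entries refer to this basis. Taking $H=\frac12(e_ie_j^\top+e_je_i^\top)$ in \eqref{eq:contact} gives $\Var Y_{ij}\le\tau/(\epsilon\lambda_i\lambda_j)$. Moreover $S_{ij}=c_{ij}Y_{ij}$, where $c_{ij}=2(1+\lambda_i)(1+\lambda_j)/\epsilon\le8/\epsilon$. By \eqref{eq:D},
\begin{equation}\label{eq:S1}
\Et\|S-\bar S\|^2\le\frac{64}{\epsilon^2}\cdot\frac\tau\epsilon\,(\tr D^{-1})^2\le\frac{128k\beta^2}{\epsilon^2}.
\end{equation}
The matrix $\Et Y$ is diagonal, with $\lambda_i\,\Et Y_{ii}=\tau(1-\lambda_i)\in[0,\tau]$. Since $k\le\epsilon\tau$, we also get
\begin{equation}\label{eq:S2}
\Et\|D^{1/2}SD^{1/2}\|^2=\sum_{i,j}\lambda_i\lambda_j\,\Et S_{ij}^2
\le\frac{64}{\epsilon^2}\Big(k\tau^2+\frac{k^2\tau}{\epsilon}\Big)
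\le\frac{128k\tau^2}{\epsilon^2}=\frac{32\beta^4}{k}.
\end{equation}

\paragraph{Step 4 Bounding the Antisymmetric Term}
The matrix $\Gamma R^{1/2}$ has the same law as $s\Gamma'+\Gamma''T^{1/2}$, where $\Gamma',\Gamma''$ are independent copies of $\Gamma$. We use this representation. Fix $i\ne j$ and set
\[
g=(\Gamma'e_i,\Gamma'e_j)\in\RR^{2d},\qquad y=(ue_i,ue_j)/\sqrt2,\qquad J(a,a')=(a',-a).
\]
Define $y'$ in the same way from $u'$. Then $\|y\|=1$ and $A_{ij}=y\cdot Jy'$, and $g$ enters $\mathcal H(u)$ only through the term $\sqrt2\,s\,g\cdot y$.

Condition on $X$, $G$, $\Gamma''$ and the vectors $\Gamma'e_l$ with $l\notin\{i,j\}$. Then $\Zcal$ has the form required in Lemma~\ref{lem:sym}, with $\sigma=\sqrt2\,s$. Applying that lemma and averaging over the conditioning gives
\[
\Et A_{ij}^2\le\frac1{\epsilon s^2}=\frac{k}{\epsilon^2\beta^2}.
\]
Since $A_{ii}=0$, it follows from \eqref{eq:D} that $\Et\|D^{-1/2}AD^{-1/2}\|^2\le4k^3/(\epsilon^2\beta^2)$. Next,
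\[
\|D^{1/2}\Lambda^\top\Lambda'D^{1/2}\|^2=\ip{\Lambda D\Lambda^\top}{\Lambda'D\Lambda'^\top}
\le\|D^{1/2}SD^{1/2}\|\,\|D^{1/2}S'D^{1/2}\|,
\]
and the expectation of the right side is at most $32\beta^4/k$ by \eqref{eq:S2}. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:A}
\Et\big|\ip{\Lambda^\top\Lambda'}{A}\big|
=\Et\big|\ip{D^{1/2}\Lambda^\top\Lambda'D^{1/2}}{D^{-1/2}AD^{-1/2}}\big|
\le\frac{\sqrt{128}\,k\beta}{\epsilon}.
\end{equation}

\paragraph{Step 5 Bounding the Slope of $\Psi$}
By \eqref{eq:two}, \eqref{eq:S1} and \eqref{eq:A},
\[
\partial_t\Phi-\partial_R\Phi[\bar S]\le\frac32\cdot\frac{\sqrt{128}\,k\beta}{\epsilon}\le\frac{17k\beta}{\epsilon}.
\]
Since $\bar S\succeq0$ and $\tr\bar S\le\beta^2$, the pair $(T+h\bar S,D)$ is admissible at time $t-h$. Therefore
\[
\Psi(t-h)\ge\Phi(t-h,R+h\bar S,D)-b(D)\ge\Psi(t)-\frac{17k\beta}{\epsilon}\,h-o(h),
\]
which is \eqref{eq:dini}. A continuous function whose upper left Dini derivative is everywhere nonpositive is nonincreasing. Applied to $\Psi(t)-17k\beta t/\epsilon$, this gives
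\begin{equation}\label{eq:ends}
\Psi(1)\le\Psi(0)+17k\beta/\epsilon.
\end{equation}

\paragraph{Step 6 Evaluating the Endpoints}
At $t=1$ we take $T=0$ and $D=I_k$. Jensen's inequality gives $\Phi\ge\EE\log\Zcal$. Since $\log\Zcal$ is convex in $\Gamma$ and $F_{I_k}\ge F$,
\[
\Psi(1)\ge\EE\log\int e^{F(Xu)}\,d\pi(u).
\]
At $t=0$, the variable $\Zcal$ is the product of a function of $G$ and a function of $\Gamma$. For any admissible $(T,D)$,
\[
\Phi(0,s^2I_k+T,D)\le\frac{\epsilon\beta^2}{2}+\frac1\epsilon\log\EE e^{\epsilon F(G)}
+\frac1\epsilon\log\EE\Big(\int e^{\ip{s\Gamma'+\Gamma T^{1/2}}{u}}d\pi(u)\Big)^\epsilon.
\]
By Lemma~\ref{lem:std}(c), the second term is at most $\EE F(G)+\epsilon\beta^2/2$. In the third term, concavity lets us move the expectation over $\Gamma'$ inside the power, which contributes $ks^2/2=\epsilon\beta^2/2$. The remaining function $\Gamma\mapsto\log\int e^{\ip{\Gamma T^{1/2}}{u}}d\pi(u)$ is $\beta$-Lipschitz, and its mean is at most $\psi_\pi(\beta)$. It therefore contributes at most $\psi_\pi(\beta)+\epsilon\beta^2/2$. As $b\ge0$, we obtain
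\[
\Psi(0)\le\EE F(G)+\psi_\pi(\beta)+2\epsilon\beta^2.
\]
Together with \eqref{eq:ends}, the total error is $2\epsilon\beta^2+17k\beta/\epsilon=(6+\frac{17}3)\sqrt k\,\beta^{3/2}\le12\sqrt k\,\beta^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

\begin{proof}
Let $\pi=P_U$. We first bound $\psi_\pi$ and then choose $\beta$.

\paragraph{Step 1 Bounding the Linear Critics}
Fix $B$ with $\|B\|\le\beta$. Given $\Gamma$, draw $V$ from the law proportional to $e^{\ip{\Gamma B}{u}}d\pi(u)$. By Lemma~\ref{lem:std}(a),
\[
\EE\log\int e^{\ip{\Gamma B}{u}}d\pi(u)=\EE\ip{\Gamma B}{V}-\EE\,\KL(P_{V|\Gamma}\|\pi)\le\EE\ip{\Gamma B}{V}-x,
\]
where $x=I(V;\Gamma)<\infty$. Lemma~\ref{lem:std}(e) gives
\[
\EE\|\EE[\Gamma|V]\|^2=kd-\EE\|\Gamma-\EE[\Gamma|V]\|^2\le\varphi(x)^2.
\]
Since $\|VB^\top\|=\|B\|$, we have $\EE\ip{\Gamma B}{V}=\EE\ip{\EE[\Gamma|V]}{VB^\top}\le\beta\varphi(x)$. Hence
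\[
\psi_\pi(\beta)\le\sup_{x\ge0}\{\beta\varphi(x)-x\}.
\]

\paragraph{Step 2 Bounding the Distance}
We apply Theorem~\ref{thm:comp} to $F=\beta f$ in \eqref{eq:dv}, and we take the supremum over $1$-Lipschitz $f$. For every $\beta>0$ this gives
\[
\W_1(P_{XU},P_G)\le\sup_{x\ge0}\Big\{\varphi(x)+\frac{\iota-x}{\beta}\Big\}+12\sqrt{k\beta}.
\]
Let $\beta_0=\frac14(\iota^2/k)^{1/3}$, and choose $\beta$ by $1/\beta=\varphi'(\iota)+1/\beta_0$, so that $\beta\le\beta_0$. By concavity, $\varphi(x)\le\varphi(\iota)+\varphi'(\iota)(x-\iota)$. The supremum is thus at most $\varphi(\iota)+\iota/\beta_0$. Finally, $\iota/\beta_0+12\sqrt{k\beta_0}=10(k\iota)^{1/3}$.
\end{proof}

\section{MISSING PROOFS IN SECTION 5}

\subsection{Proof of Theorem~\ref{thm:unif}}\label{app:unif}

\begin{proof}
Put $\eta=k/d$ and $\delta_j=4^{-j}\eta/2$ for $j\ge0$. By Lemma~\ref{lem:std}(d), there are $\delta_j$-nets $\Ncal_j\subseteq\Vcal$ for the operator norm with $\log|\Ncal_j|\le kd\log(3/\delta_j)$. Let $u_j$ be a point of $\Ncal_j$ nearest to $u$.

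\paragraph{Step 1 Bounding the Maximum on the First Net}
Let $\pi$ be uniform on $\Ncal_0$, and let $\ell=kd\log(6/\eta)$. We have
\[
\beta\max_{u\in\Ncal_0}f(Xu)\le\ell+\log\int e^{\beta f(Xu)}d\pi(u),\qquad\psi_\pi(\beta)\le\beta\,w(\Vcal).
\]
Theorem~\ref{thm:comp} with $\beta=\frac14(\ell^2/k)^{1/3}$ gives
\[
\EE\max_{u\in\Ncal_0}f(Xu)-\EE f(G)-w(\Vcal)\le10(k\ell)^{1/3}=10\sqrt{kd}\;\eta^{1/6}\log^{1/3}(6/\eta).
\]

\paragraph{Step 2 Bounding the Rounding Error}
By continuity, $f(Xu)-f(Xu_0)=\sum_{j\ge0}\big(f(Xu_{j+1})-f(Xu_j)\big)$. There are at most $(3/\delta_{j+1})^{2kd}$ pairs $(u_j,u_{j+1})$, and each satisfies $\|u_j-u_{j+1}\|_\op\le2\delta_j\le1$. Lemmas~\ref{lem:incr} and~\ref{lem:std}(c) yield
\[
\EE\sup_{u\in\Vcal}\big(f(Xu)-f(Xu_0)\big)\le\sum_{j\ge0}6\sqrt{2\delta_j}\sqrt{4kd\log(3/\delta_{j+1})}\le C\sqrt{kd}\sqrt{\eta\log(6/\eta)}.
\]
For $0<\eta\le1$, the errors in both steps are at most $C\sqrt{kd}\,\eta^{1/7}$.
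\end{proof}

\subsection{Proof of Theorem~\ref{thm:w2}}\label{app:w2}

\begin{proof}
The middle inequality holds because $\W_1\le\W_2$.

\paragraph{Step 1 Lower Bound}
Let $B$ attain $w(\Vcal)$. Let $f(z)$ be the inner product of $B$ with the top $k\times k$ block of $z$. This critic is $1$-Lipschitz and $\EE f(G)=0$. If $\Gamma_0\in\RR^{d\times k}$ is the transpose of the first $k$ rows of $X$, then $f(Xu)=\ip{\Gamma_0B}{u}$. A measurable maximizer $U\in\Vcal$ therefore satisfies $\W_1(P_{XU},P_G)\ge\EE f(XU)=w(\Vcal)$.

\paragraph{Step 2 Upper Bound}
Let $r=w(\Vcal)+C\sqrt{kd}(k/d)^{1/7}$, with $C$ from Theorem~\ref{thm:unif}. Fix an algorithm with values in $\Vcal$, and fix bounded continuous $h,h'$ with $h(z)-h'(z')\le\|z-z'\|^2$. For $p\in(0,1)$, define
\[
q(p)=\max\{a:\PP(h(XU)\ge a)\ge p\},\qquad q'(p)=\max\{a:\PP(h'(G)\ge a)\ge p\},
\]
and let $K$ be the nonempty closed set $\{h\ge q(p)\}$.

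The function $\phi(X)=\min_{u\in\Vcal}\dist(Xu,K)$ is $1$-Lipschitz, and it vanishes with probability at least $p$. By Lemma~\ref{lem:std}(c), $\EE\phi\le\sqrt{2\log(1/p)}$. Theorem~\ref{thm:unif} with $f=-\dist(\cdot,K)$ gives $\EE\dist(G,K)\le r+\EE\phi$. Using concentration once more, we find
\[
\PP\big(\dist(G,K)\le r+t_p\big)\ge p,\qquad t_p=\sqrt{2\log\tfrac1p}+\sqrt{2\log\tfrac1{1-p}}.
\]
On this event $h'(G)\ge q(p)-(r+t_p)^2$. Hence $q'(p)\ge q(p)-(r+t_p)^2$. Integrating over $p$ and applying Minkowski's inequality gives
\[
\EE h(XU)-\EE h'(G)\le\int_0^1(r+t_p)^2\,dp\le(r+2\sqrt2)^2.
\]
By Lemma~\ref{lem:std}(b), $\W_2(P_{XU},P_G)\le r+2\sqrt2$. The term $2\sqrt2$ can be absorbed into the constant, because $\sqrt{kd}(k/d)^{1/7}\ge k\ge1$.
\end{proof}

\section{MISSING PROOFS IN SECTION 6}

Throughout this section, $\Gamma_0\in\RR^{d\times k}$ is the transpose of the first $k$ rows of $X$. The top $k\times k$ block of $XU$ is then $\Gamma_0^\top U$.

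\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

\begin{proof}
Put $\eta=k/d$ and $x=\iota/(kd)$.

\paragraph{Step 1 Lower Bound}
Let $\rho=\sqrt{1-e^{-2x}}$ and $V=\rho\Gamma_0+\sqrt{1-\rho^2}\,\Gamma$. Let $U$ be the Gram--Schmidt orthonormalization of the columns of $V$. By data processing,
\[
I(U;X)\le I(V;\Gamma_0)=-\frac{kd}{2}\log(1-\rho^2)=\iota.
\]
The matrix $V$ is standard Gaussian. So the $i$-th diagonal entry of $V^\top U$ has the law of the norm of a standard Gaussian vector in dimension $d-i+1$. Such a norm has variance at most one, and thus its mean is at least $\sqrt{d-i}\ge\sqrt{d-k}$. Also $\EE[\Gamma_0|V]=\rho V$. The $1$-Lipschitz critic $f(z)=k^{-1/2}\sum_{i\le k}z_{ii}$ now gives
\[
\W_1(P_{XU},P_G)\ge\frac{\EE\tr(\Gamma_0^\top U)}{\sqrt k}=\frac{\rho\,\EE\tr(V^\top U)}{\sqrt k}\ge\rho\sqrt{k(d-k)}=\varphi(\iota)\sqrt{1-\eta}.
\]

\paragraph{Step 2 Upper Bound}
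We use $1-e^{-2x}\ge2x/(1+2x)$ and distinguish three ranges of $x$.

If $x\le\eta^{1/7}$, then \eqref{eq:annealed} gives $\Rad_1(\iota)/\varphi(\iota)\le\sqrt{1+2x}\le1+\eta^{1/7}$.

If $\eta^{1/7}<x\le1+\log(1/\eta)$, then $\varphi(\iota)^2\ge\frac23kd\min(x,1)$. Since $(k\iota)^{1/3}=\sqrt{kd}\,\eta^{1/6}x^{1/3}$, Theorem~\ref{thm:info} gives
\[
\frac{\Rad_1(\iota)}{\varphi(\iota)}\le1+C\eta^{1/6}\max(x^{-1/6},x^{1/3})\le1+C\eta^{1/6-1/42}=1+C\eta^{1/7}.
\]

If $1+\log(1/\eta)<x\le\infty$, then $e^{-2x}\le\eta^2/e^2$, and so $\sqrt{kd}\le(1+\eta)\varphi(\iota)$. Theorem~\ref{thm:w2} with $\Vcal=\Ucal$ gives
\[
\Rad_1(\iota)\le\Rad_2(\infty)\le\sqrt{kd}\,(1+C\eta^{1/7}).
\]
This settles the last range, and it also proves the claim about $\Rad_2(\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

\begin{proof}
Suppose that $k/d\to\kappa\in(0,1]$, and let $m=\int\sqrt x\,d\mu_\kappa(x)$, with $\mu_\kappa$ as in Lemma~\ref{lem:std}(f).

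\paragraph{Step 1 Bounding the Spread of the Singular Values}
The measure $x\,d\mu_\kappa(x)$ is the law of $1+\kappa+\xi$, where $\xi$ is a centered semicircular variable with variance $\kappa$. Almost surely $|\xi|<2\sqrt\kappa\le1+\kappa$. For $|y|<1$, the binomial series gives
\[
\tfrac12\big((1+y)^{-1/2}+(1-y)^{-1/2}\big)\ge1+\tfrac38y^2.
\]
Put $a=1/(1+\kappa)$. By the symmetry of $\xi$,
\[
m=\EE(1+\kappa+\xi)^{-1/2}\ge\sqrt a\,\big(1+\tfrac38\kappa a^2\big).
\]
Since $1-a=\kappa a$, and since $a-\frac34a^3$ is largest at $a=\frac23$, we conclude that
\begin{equation}\label{eq:m}
1-m^2\le\kappa\big(a-\tfrac34a^3\big)\le\tfrac49\kappa.
\end{equation}

\paragraph{Step 2 Bounding the Distance}
Take $U=\Gamma_0(\Gamma_0^\top\Gamma_0)^{-1/2}$. The top block of $XU$ is the symmetric matrix $M=(\Gamma_0^\top\Gamma_0)^{1/2}$. Consider any sequence of couplings of $XU$ with $G$. Let $G_0$ be the top block of $G$, and let $G_s=(G_0+G_0^\top)/2$. Because $M$ is symmetric,
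\[
\|XU-G\|^2\ge\|M-G_0\|^2\ge\|M\|^2+\|G_0\|^2-2m\sqrt d\,\tr G_0-2\|M-m\sqrt d\,I_k\|\,\|G_s\|.
\]
The following limits in probability depend only on the two marginals:
\[
\frac{\|M\|^2}{kd}\to1,\qquad\frac{\|G_0\|^2}{kd}\to\kappa,\qquad\frac{\|G_s\|^2}{kd}\to\frac\kappa2,\qquad\frac{\sqrt d\,\tr G_0}{kd}\to0.
\]
The first limit makes $\sqrt x$ uniformly integrable under the spectral distribution of $M^2/d$. So Lemma~\ref{lem:std}(f) gives $\tr M/(k\sqrt d)\to m$, and hence $\|M-m\sqrt d\,I_k\|^2/(kd)\to1-m^2$. By \eqref{eq:m}, the lower bound on $\|XU-G\|^2/(kd)$ converges in probability to
\[
1+\kappa-2\sqrt{(1-m^2)\kappa/2}\ \ge\ 1+\Big(1-\frac{2\sqrt2}{3}\Big)\kappa\ \ge\ 1+\frac{\kappa}{18}.
\]
Applying this to optimal couplings for $\W_1$ proves the first claim.

If $k/d\to0$, Theorem~\ref{thm:law} gives $\Rad_p(\infty)/\sqrt{kd}\to1$ for $p=1,2$. Otherwise $k/d\to\kappa>0$ along a subsequence. The first claim and $\Rad_2\ge\Rad_1$ then rule out convergence to one.
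\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

\begin{proof}
Couple $XU$ and $G$ optimally for $\W_2$, and select the same uniformly random row of both. This is a coupling of $\bar P_U$ and $\gamma_k$. By Theorem~\ref{thm:law}, uniformly over algorithms,
\[
\W_2(\bar P_U,\gamma_k)\le\frac{\Rad_2(\infty)}{\sqrt n}\le(1+o(1))\sqrt{k/\alpha}.
\]

For the reverse inequality, let $U$ consist of the top $k$ right singular vectors of $X$, and let $s_k$ be the $k$-th largest singular value. Fix $\theta\in(0,1)$. By Lemma~\ref{lem:std}(f), applied to $X$ or to $X^\top$, there is $c>0$ such that at least $cd$ singular values exceed $\theta(\sqrt n+\sqrt d)$, with probability tending to one. As $k=o(d)$, they include $s_k$. The triangle inequality in $L^2$ therefore gives
\[
\W_2(\bar P_U,\gamma_k)\ge\sqrt{\EE\|XU\|^2/n}-\sqrt k\ge\sqrt k\Big(\sqrt{\EE s_k^2/n}-1\Big)\ge(1-o(1))\sqrt{k/\alpha}.
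\]

Finally, let $k$ be fixed and let $P\in\mathcal F_{k,\alpha}$. Along the corresponding sequence of algorithms, $\bar P_U$ converges weakly to $P$ by bounded convergence. Since $\W_2$ is lower semicontinuous under weak convergence, $\W_2(P,\gamma_k)\le\sqrt{k/\alpha}$. \citet[Section~2.2]{montanari2022} prove that some $P\in\mathcal F_{k,\alpha}$ satisfies $\W_2(P,\gamma_k)=\sqrt{k/\alpha}$, so this value is the supremum.
\end{proof}

\end{document}
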